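# Provable Limits for Robust Feature Selection under Mutual Incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual incoherence lets the Lasso recover a $k$-sparse support from clean data. Maurya, Barik and Honorio (2026) state that it still suffices when an adversary corrupts the features and labels of a constant fraction $\varepsilon$ of the samples. We determine how much corruption it can absorb. Consider linear regression with standard Gaussian noise, sub-Gaussian features with variance proxy $\kappa\ge2$, covariance at least the identity on the support, and incoherence margin $\gamma\in(0,1)$. For fixed $\gamma$ and $\kappa$, the largest fraction of corrupted samples that any estimator tolerates is

$$(1+o(1))\,\frac{\pi\gamma}{2\kappa\log\log k}\qquad(k\to\infty).$$

Above this threshold, the support cannot be identified at any signal strength, even with unlimited data. At any fixed factor below it, a computationally inefficient estimator has error $O(\varepsilon+\sqrt{k\log p/n})$ for large $k$ and $n$. For features that are also sub-Gaussian relative to their own covariance, we show that the large-sample minimax $\ell_\infty$ error still grows as a power of $k$, for every fixed small $\varepsilon>0$, $\gamma\le1/2$ and $\kappa\ge4$. Finally, $\ell_1$-penalized trimmed likelihood already fails when $\varepsilon>2/\sqrt k$.

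## 1 INTRODUCTION

Feature selection asks for the support of a $k$-sparse regression vector in dimension $p$, given $n$ samples. Its classical sufficient condition is mutual incoherence: the regression of each irrelevant feature on the relevant ones has coefficients of $\ell_1$ norm at most $1-\gamma$ [Wainwright, 2009]. The condition allows strong correlations among the irrelevant features.

Maurya et al. [2026] bring this condition to corrupted data. Assuming $\gamma=\omega(\varepsilon\log(1/\varepsilon))$, they state exact support recovery and $\ell_\infty$ error $O(\sqrt{\log p/n}+\varepsilon\log(1/\varepsilon))$ for linear regression. We ask what the best guarantee of this kind is. Our contributions are threefold:

1. **Tolerance (Sharp Threshold):** For fixed $\gamma\in(0,1)$ and $\kappa\ge2$, the tolerable corruption fraction is asymptotic to $\pi\gamma/(2\kappa\log\log k)$. In particular, no estimator tolerates a fraction independent of $k$. The impossibility result holds for every generalized linear model. The matching estimator is for linear regression with Gaussian noise.
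2. **Error Rate (Polynomial Growth):** Suppose each projection of the features is also sub-Gaussian at the scale of its own variance. For small $\varepsilon$, $\gamma\le1/2$ and $\kappa\ge4$, the large-sample minimax error is then finite, but it lies between two positive powers of $k$.
3. **Limits of $\ell_1$ Regularization:** For $\varepsilon>2/\sqrt k$, there is a model on which every KKT point of an $\ell_1$-penalized trimmed likelihood has arbitrarily large error with high probability. This holds for any positive penalty and any sample filter.

**Challenges:** One covariance matrix cannot be incoherent for two different supports that carry the same signal. A lower bound therefore needs two nearby covariance matrices, each incoherent for one support. For the upper bound, a perturbation of spectral norm $\varepsilon$ can change the incoherence parameter by order $\varepsilon\sqrt k$. Arguments that transfer incoherence to the perturbed matrix thus stop at $\varepsilon\approx1/\sqrt k$.

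**Our Technical Contribution:** We combine the incoherence conditions of two competing models into one matrix, which is an $\ell_1$ contraction and is nearly symmetric. Roughly, the symmetric part of such a matrix can exceed the contraction factor by $(2/\pi)\log\log k$ times its antisymmetric part, and by no more. This gives both sides of the threshold.

**Optimality of Our Results:** The threshold is sharp, including its leading constant. At a fixed factor below it, the error term $O(\varepsilon)$ is optimal. These are statistical statements, and we do not give a polynomial-time estimator.

### 1.1 RELATED WORKS

**Robust sparse regression:** Gao [2020] obtains error $O(\varepsilon+\sqrt{k\log p/n})$ for Gaussian designs under Huber contamination. Li and Neykov [2026] study minimax rates for Gaussian designs under strong contamination. Liu and Novikov [2024] give polynomial-time estimators for unknown covariance. To control the coefficients, such results use a lower bound on the variance of every sparse direction, which mutual incoherence does not provide. Table 1 compares the assumptions. Chen et al. [2013] showed earlier, with a different example, that convex losses fail under corrupted features.

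**Nearly symmetric matrices:** Kahan [1973, 1975] showed that a perturbation of norm $\delta$ can move the spectrum of an $L\times L$ Hermitian matrix by order $\delta\log L$. The classical example is the triangular truncation of Hilbert's matrix, and our constructions start from it. Aleksandrov and Peller [2011] obtained an iterated logarithm for the operator absolute value by estimating the Schur multiplier $(e^s-e^t)/(e^s+e^t)$. We use the same multiplier and reprove their estimate with the constant we need.

**Minimum distance estimation:** Our estimator follows the projection principle of Donoho and Liu [1988], with a weakened distance as in Zhu et al. [2022]. Its sign tests come from regression depth [Gao, 2020]. The new step is to show that two nearby incoherent models have nearby coefficients.

Table 1: Design assumptions and tolerated corruption, with all parameters except $k$ fixed.

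| Paper | Design assumption | Tolerated $\varepsilon$ |
|---|---|---|
| Gao [2020] | Gaussian, sparse eigenvalues bounded below | constant |
| Liu and Novikov [2024] | moment bounds, bounded condition number | constant |
| Maurya et al. [2026] | sub-Gaussian, mutual incoherence | constant (as stated) |
| **This paper** | sub-Gaussian, mutual incoherence | $\sim\pi\gamma/(2\kappa\log\log k)$, optimal |

#### 1.1.1 Comparison of our results with Maurya et al. [2026]

**Assumptions:** Our examples satisfy their sub-Gaussian and incoherence assumptions. The covariance on the support is the identity, so the quantities $C_{\min}$ and $\zeta$ in their linear regression bounds both equal one.

**Dependence on Sparsity:** Their Theorem 5.2 has no condition linking $\varepsilon$ to $k$, although the proof of their Lemma 12.4 discards a factor $\sqrt k$ by taking $\varepsilon$ small. Read with constants independent of $k$, its conclusion cannot hold for any estimator. For their estimator, it fails once $k>4/\varepsilon^2$.

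**Error Bound:** Below the threshold, and without a limit on computation, their bound can be improved. The factor $\log(1/\varepsilon)$ disappears, and the dependence of the sample size on $k$ becomes nearly linear instead of quadratic.

**Notation:** For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column and row sums, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_*$ is the nuclear norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. We write $\mathbb R^{\mathcal T}$ for the vectors supported on $\mathcal T$, and $\|u\|_\Sigma^2=u^\top\Sigma u$. Logarithms are natural. Unless stated otherwise, $C$ denotes an absolute constant.

## 2 DATA GENERATION PROCESS

Throughout, $\kappa\ge2$, $\gamma\in(0,1)$ and $p\ge2k$.

**Definition 2.1 (Incoherent Models).** A model is a pair $(P,w)$. The vector $w\in\mathbb R^p$ has support $\mathcal S$ with $|\mathcal S|\le k$. The measure $P$ is the law of $(x,y)$, where $y-w^\top x\sim N(0,1)$ is independent of $x$. Put $\Sigma=\mathbb E\,xx^\top$. The class $\mathcal M$ consists of the models satisfying:

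- (A1) $\mathbb E\exp(u^\top x)\le\exp(\kappa\|u\|_2^2/2)$ for all $u$;
- (A2) $\Sigma_{\mathcal S\mathcal S}\succeq I$;
- (A3) $\|\Sigma_{\mathcal S^c\mathcal S}\Sigma_{\mathcal S\mathcal S}^{-1}\|_\infty\le1-\gamma$.

The subclass $\mathcal M_{\rm rel}$ also requires:

- (A4) $\mathbb E\exp(u^\top x)\le\exp(u^\top\Sigma u)$ for all $u$.

Condition (A1) is the sub-Gaussian condition of Hsu et al. [2012], which Maurya et al. adopt. It implies $\mathbb Ex=0$ and $\Sigma\preceq\kappa I$. Condition (A2) fixes the scale of the features.

**Strong Contamination Model:** An adversary knows the model, sees $n$ independent samples from $P$, and replaces at most $\varepsilon n$ of them.

**Problem of Interest:** Let $R_n(\varepsilon,\mathcal M)$ be the infimum of the radii $R$ for which some estimator satisfies $\|\hat w-w\|_\infty\le R$ with probability at least $3/4$, for all models in $\mathcal M$ and all adversaries. The large-sample minimax error and the tolerance are

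$$R(\varepsilon,\mathcal M)=\limsup_{n\to\infty}R_n(\varepsilon,\mathcal M),\qquad \varepsilon^\star=\sup\{\varepsilon:R(\varepsilon,\mathcal M)<\infty\}.$$

For $k\ge16$ we abbreviate

$$\varepsilon_0=\frac{\pi\gamma}{2\kappa\log\log k}.$$

## 3 OUR CONSTRUCTION

Let $k\ge16$, $L=\lfloor\log_4(3k+1)\rfloor$ and $m=(4^L-1)/3\le k$. Split $\{1,\dots,m\}$ into blocks $\mathcal B_0,\dots,\mathcal B_{L-1}$ with $|\mathcal B_i|=4^i$. The vectors $f_i=2^{-i}\mathbf 1_{\mathcal B_i}$ are orthonormal. For $s\in(0,1]$ define

$$Z_s=\sum_{0\le i<j<L}\frac{s^{j-i}}{j-i}\,f_if_j^\top .$$

The geometric block sizes keep the $\ell_1$ norm of this matrix bounded, while its spectral behavior is that of the truncated Hilbert matrix.

**Lemma 3.1.**

1. $\|Z_s\|_1\le\log2$ and $\|Z_s-Z_s^\top\|_2<\pi$.
2. The top eigenvalue $h$ of $(Z_1+Z_1^\top)/2$ has an eigenvector $v$ with positive entries, and $h+\pi/2-\log2\ge\log\log k$.
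3. For $s<1$ and real $a,c$, we have $\|cI-aZ_s\|_2\le\sup_{|z|\le1}|c+a\log(1-sz)|$.

Set

$$a=\frac{\gamma}{h+\pi/2-\log2},\qquad \alpha=\frac{\pi a}{\kappa},\qquad A=(1-\gamma-a\log2)I+aZ_1,\qquad H=\frac{A+A^\top}2,$$

and define the $2m\times2m$ matrices

$$\Sigma_0=\begin{pmatrix}(1-\frac{\pi a}2)I&H\\H&(1-\frac{\pi a}2)I\end{pmatrix},\qquad E_\pm=\frac12\begin{pmatrix}\pi aI&\pm(A-A^\top)\\\pm(A^\top-A)&\pi aI\end{pmatrix}.$$

For $t>0$, the two models $(P_\pm,w_\pm)$ are given by

$$x\sim(1-\alpha)\,N\!\Big(0,\frac{\Sigma_0}{1-\alpha}\Big)+\alpha\,N\!\Big(0,\frac{E_\pm}{\alpha}\Big),\qquad w_+=t(v,0),\qquad w_-=t(0,v).$$

In all our examples, any remaining features are independent standard Gaussians with coefficient zero.

**Lemma 3.2.** If $(1-\gamma)\log\log k\ge\gamma$, both models belong to $\mathcal M$. Each has $\Sigma\succ0$ and $\Sigma_{\mathcal S\mathcal S}=I$. Their supports are disjoint, and $\mathrm{TV}(P_+,P_-)\le2\varepsilon_0$ for every $t$.

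## 4 OUR PROPOSED ESTIMATOR

Fix a slack parameter $\theta\in(0,1/2)$ and a large absolute constant $C_0$. Put

$$\Lambda=\frac1\pi\Big(1+\log\Big(1+\log\frac{2k\kappa}{\theta\gamma}\Big)\Big),\qquad r=\lceil\Lambda\rceil,\qquad \eta_n=C_0\sqrt{\frac{k(\Lambda+\log p)}n}.$$

Let $\mathcal F$ contain the following functions of $(x,y)$, for every set $\mathcal T$ of at most $2k$ features:

1. $\mathbf 1\{\|\Pi x\|_2^2>t\}$, where $t\ge0$ and $\Pi$ is an orthogonal projection of rank at most $r$ with range in $\mathbb R^{\mathcal T}$;
2. $\frac12\operatorname{sign}(y-u^\top x)\operatorname{sign}(v^\top x)$, where $u,v\in\mathbb R^{\mathcal T}$.

Define $d(P,P')=\sup_{f\in\mathcal F}|\mathbb E_Pf-\mathbb E_{P'}f|$.

**Definition 4.1 (Minimum Distance Estimator).** Let $\tilde P_n$ be the empirical law of the corrupted sample. Choose any $(\hat P,\hat w)\in\mathcal M$ with $d(\tilde P_n,\hat P)\le\varepsilon+\eta_n$, and output $\hat w$. If there is none, output $0$.

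**Lemma 4.2.** With probability at least $1-p^{-2}$, the true model is feasible, and every feasible model satisfies $d(P,\hat P)\le2(\varepsilon+\eta_n)$.

## 5 OUR MAIN THEOREMS

**Theorem 5.1 (Tolerance).**

1. Suppose $k\ge16$, $(1-\gamma)\log\log k\ge\gamma$ and $\varepsilon>\varepsilon_0$. For every $b>0$, there are two models in $\mathcal M$ with all nonzero coefficients at least $b$, and adversaries for them, with the following property. Every estimator has $\|\hat w-w\|_\infty\ge b/2$ under one of the two models, with probability at least $\frac12-e^{-2n(\varepsilon-\varepsilon_0)^2}$. The same probability bound holds for the failure of any support estimator.

2. Let $\alpha=2(\varepsilon+\eta_n)\le1$, and suppose

$$\kappa\alpha\Big[(1+\theta)\Lambda+\frac{40}\theta\log\frac e\alpha\Big]\le(1-2\theta)\gamma.\tag{1}$$

Then for every model in $\mathcal M$ and every adversary, with probability at least $1-p^{-2}$, the estimator of Definition 4.1 satisfies

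$$\|\hat w-w\|_2\le\frac{26\,\alpha}{\theta\gamma}\sqrt{\kappa\log\frac{24\kappa}{\theta\gamma}}.\tag{2}$$

On that event, keeping the coordinates with $|\hat w_j|$ above the right side of (2) recovers $\mathcal S$, provided every nonzero $|w_j|$ exceeds twice that value.

Part 1 remains true if the Gaussian label is replaced by any label whose law depends on $x$ only through $w^\top x$, such as a logistic label.

**Corollary 5.2 (Sharp Threshold).**

1. For fixed $\gamma$ and $\kappa$, we have $\varepsilon^\star/\varepsilon_0\to1$ as $k\to\infty$, uniformly in $p\ge2k$. Moreover, for each $\tau\in(0,1)$ there is $C'=C'(\gamma,\kappa,\tau)$ such that, if $k\ge C'$, $\varepsilon\le(1-\tau)\varepsilon_0$ and $n\ge C'k\log p\,(\log\log k)^2$, then with probability at least $1-p^{-2}$,
$$\|\hat w-w\|_2\le C'\Big(\varepsilon+\sqrt{k\log p/n}\Big).$$
2. For all $k\ge16$, $\gamma\le1/2$ and $\kappa\ge2$, up to absolute constant factors,
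$$\varepsilon^\star\asymp\frac{\gamma}{\kappa\,\big(\log\log k+\log(\kappa/\gamma)\big)}.$$

Our example in Section 3 has a direction whose variance comes entirely from a rare event. Condition (A4) rules this out, but does not restore a bound independent of $k$.

**Theorem 5.3 (Polynomial Growth).** Let $k\ge16$, $\gamma\le1/2$, $\kappa\ge4$ and $0<\varepsilon\le\min\{1/4,\sqrt\gamma\}$.

1. With $\beta=\exp(-10\sqrt\gamma/\varepsilon)$,
$$R(\varepsilon,\mathcal M_{\rm rel})\ge\tfrac14\,\varepsilon\sqrt\beta\;k^{\beta/3}.$$
2. If also $480\,\varepsilon\log(1/\varepsilon)\le\sqrt\gamma$, then
$$R(\varepsilon,\mathcal M_{\rm rel})\le\frac C\varepsilon(\kappa k)^{\omega},\qquad \omega=2\exp\Big(-\frac{\sqrt\gamma}{480\,\varepsilon\log(1/\varepsilon)}\Big).$$

**Proposition 5.4 (Limits of $\ell_1$ Regularization).** Let $2/\sqrt k<\varepsilon<1$ and $b>0$. There are a model in $\mathcal M$ with $\Sigma_{\mathcal S^c\mathcal S}=0$ and an adversary such that the following holds with probability at least $1-e^{-2n(\varepsilon-2/\sqrt k)^2}$. Every $\hat w$ satisfying

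$$\sum_{i=1}^nc_i\,x^{(i)}\in\lambda\,\partial\|\hat w\|_1\quad\text{for some }\lambda>0\text{ and }c\in\mathbb R^n\tag{3}$$

has $\|\hat w-w\|_\infty\ge b$. Here $x^{(i)}$ are the observed feature vectors.

Condition (3) holds at every KKT point of the estimator of Maurya et al. [2026], with $c_i=0$ for the samples that their filter or trimming removes.

**Interpretation.** The term $\log(\kappa/\gamma)$ in Corollary 5.2 corresponds to the requirement $\gamma\gtrsim\varepsilon\log(1/\varepsilon)$ of Maurya et al., which is therefore necessary. The term $\log\log k$ is the missing requirement. It grows very slowly, so incoherence is statistically almost as robust as they propose, while $\ell_1$ regularization is polynomially less robust.

The term $\varepsilon$ in the error bound cannot be removed. For the design $N(0,I)$, the vectors $e_1$ and $(1+\varepsilon)e_1$ give laws within total variation $\varepsilon$, so $R(\varepsilon,\mathcal M)\ge\varepsilon/2$ by Lemma 8.1.

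## 6 PROOF SKETCH

Take two models with disjoint supports $\mathcal S,\mathcal S'$, each with identity covariance on its own support. If corruption can confuse them, they are at distance about $\alpha=2\varepsilon$. The matrix

$$M=\begin{pmatrix}0&\Sigma_{\mathcal S\mathcal S'}\\\Sigma'_{\mathcal S'\mathcal S}&0\end{pmatrix}$$

has $\|M\|_1\le1-\gamma$ by (A3). Its antisymmetric part depends only on $\Sigma-\Sigma'$. The two supports can carry the same signal only if the symmetric part of $M$ has an eigenvalue near one.

The $\ell_1$ bound gives a Lyapunov matrix $W$ for $M$ whose condition number is polynomial in $k$. In the eigenbasis of $W$, the symmetric part of $M$ is controlled by a Schur multiplier applied to the antisymmetric part. The norm of this multiplier is at most about $(2/\pi)\log\log\operatorname{cond}(W)$.

As a result, the excess over $1-\gamma$ is $\langle\Sigma-\Sigma',B\rangle$ for a matrix $B$ of nuclear norm about $\pi^{-1}\log\log k$. Sub-Gaussian tails bound this by about $\kappa\alpha\,\pi^{-1}\log\log k$, which equals $\gamma$ at $\varepsilon=\varepsilon_0$. Appendices 8–11 contain the full proofs, including overlapping supports and general covariances.

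## 7 CONCLUSION & FUTURE WORK

For sub-Gaussian designs under mutual incoherence alone, the tolerance of feature selection decays as $1/\log\log k$, with an explicit constant. The $\ell_1$-penalized trimmed likelihood tolerates at most $2/\sqrt k$. Whether a polynomial-time estimator reaches the statistical threshold remains open. So does the exact exponent in Theorem 5.3, where the two bounds differ by a factor of order $\log(1/\varepsilon)$ inside the exponential.

# Supplementary Material

## 8 PROOFS RELATED TO THE CONSTRUCTION

### 8.1 PROOF OF LEMMA 3.1

The entries of $Z_s$ are nonnegative. A column in block $j$ has sum at most $\sum_{i<j}2^{i-j}/(j-i)\le\log2$.

Both $Z_s$ and $Z_s^\top$ vanish on the orthogonal complement of the $f_i$. In the basis $(f_i)$, the matrix $Z_s$ is the $L\times L$ Toeplitz matrix with symbol $-\log(1-sz)$, $|z|=1$. The norm of a Toeplitz matrix is at most the essential supremum of the modulus of its symbol. This gives part 3, where $z=0$ accounts for the orthogonal complement.

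The symbol of $Z_s-Z_s^\top$ has modulus $2|\arg(1-sz)|$, which is less than $\pi$ almost everywhere. Integrating it against the squared modulus of a unit-norm polynomial gives a value of modulus less than $\pi$. Since $Z_s-Z_s^\top$ is normal, its norm is less than $\pi$.

The Perron–Frobenius theorem, applied in the basis $(f_i)$, gives the positive eigenvector. Testing with $L^{-1/2}\sum_if_i$ gives

$$h\ge\sum_{j=1}^{L-1}\frac{L-j}{Lj}=\sum_{j=1}^L\frac1j-1\ge\log L-0.423.$$

Hence $h+\pi/2-\log2\ge\log(1.568L)$. Finally, $L\ge\log_4(3k/4)$, and $1.568\log_4(3k/4)\ge\log k$ for $k\ge16$. □

### 8.2 PROOF OF LEMMA 3.2

Lemma 3.1 gives $a\le\gamma/\log\log k\le1-\gamma$. Thus $\alpha\le2\varepsilon_0$, the entries of $A$ are nonnegative, and $\|A\|_1\le1-\gamma$. The norm of the symmetric nonnegative matrix $H$ is its top eigenvalue, so

$$\|H\|_2=1-\gamma-a\log2+ah=1-\pi a/2,$$

with eigenvector $v$. This number is positive, so $\pi a<2\le\kappa$ and $\alpha<1$.

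It follows that

$$0\preceq\Sigma_0\preceq(2-\kappa\alpha)I\preceq\kappa(1-\alpha)I.$$

Since $\|A-A^\top\|_2<\pi a$, we also have $0\prec E_\pm\preceq\kappa\alpha I$. Every Gaussian component therefore has covariance at most $\kappa I$, which proves (A1).

The two covariance matrices are positive definite and equal

$$\Sigma_0+E_+=\begin{pmatrix}I&A\\A^\top&I\end{pmatrix},\qquad \Sigma_0+E_-=\begin{pmatrix}I&A^\top\\A&I\end{pmatrix}.$$

In each model $\Sigma_{\mathcal S\mathcal S}=I$, and the nonzero block of $\Sigma_{\mathcal S^c\mathcal S}$ is $A^\top$. As $\|A^\top\|_\infty=\|A\|_1$, conditions (A2) and (A3) hold.

Finally, $\Sigma_0(v,-v)=0$. Under the common Gaussian component, $w_+^\top x=w_-^\top x$ almost surely. The joint laws therefore share a component of weight $1-\alpha$, for any label law that depends only on $w^\top x$. □

### 8.3 PROOF OF THEOREM 5.1, PART 1

In Lemma 3.2, take $t$ so large that every entry of $tv$ is at least $b$. The events $\|\hat w-w_+\|_\infty<b/2$ and $\|\hat w-w_-\|_\infty<b/2$ are disjoint. So are the events of reporting the two supports. The claim follows from the next standard lemma with $\alpha=2\varepsilon_0$. □

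**Lemma 8.1.** If $\mathrm{TV}(P_+,P_-)\le\alpha<2\varepsilon$, there are adversaries such that every test between the two models errs under one of them with probability at least $\frac12-e^{-2n(\varepsilon-\alpha/2)^2}$.

*Proof.* Using a maximal coupling, the adversary pairs each sample with a sample from the other law. It substitutes the partner with probability $1/2$. Under either model, the result is an independent sample from $(P_++P_-)/2$.

Each point changes independently with probability at most $\alpha/2$. If more than $\varepsilon n$ changes are needed, the adversary makes none. By Hoeffding's inequality, this has probability at most $e^{-2n(\varepsilon-\alpha/2)^2}$. The two error probabilities therefore sum to at least $1-2e^{-2n(\varepsilon-\alpha/2)^2}$. □

## 9 PROOFS RELATED TO THE ESTIMATOR

### 9.1 PROOF OF LEMMA 4.2

Fix $\mathcal T$. Each function in $\mathcal F$ is an indicator or half the difference of two indicators. The underlying sets come from three families, each defined by one inequality of degree at most two in $N=O(kr)$ real parameters.

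By Warren's [1968] bound, such a family picks out at most $(Cn/N)^N$ subsets of $n\ge N$ points. There are at most $p^{2k}$ choices of $\mathcal T$, so all the sets together have VC dimension $V=O(kr+k\log p)$.

The expected uniform deviation over a class of VC dimension $V$ is at most $C\sqrt{V/n}$ [Vershynin, 2018, Theorem 8.3.23]. By the bounded differences inequality, the clean empirical law is within $\eta_n$ of $P$ with probability at least $1-p^{-2}$. Each $f\in\mathcal F$ has range of length at most one, so corruption adds at most $\varepsilon$. The triangle inequality completes the proof. □

### 9.2 PROOF OF THEOREM 5.1, PART 2

By Lemma 4.2, it suffices to compare two models $(P,w),(P',w')\in\mathcal M$ with $d(P,P')\le\alpha$. Let $\mathcal S,\mathcal S'$ be their supports and $\Sigma,\Sigma'$ their covariances, and put $\mathcal T=\mathcal S\cup\mathcal S'$. We keep this setting in Lemmas 9.1–9.4. Assume $w\ne w'$.

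Lemma 9.1 shows that $Y=(w-w')^\top x/\|w-w'\|_2$ has $\mathbb E_PY^2\ge\theta\gamma/3$. Condition (1) implies $\alpha\le\theta\gamma/(40\kappa)$, and hence

$$36\kappa\alpha\log\frac{24\kappa}{\theta\gamma}\le36\kappa\alpha\log\frac e\alpha<\theta\gamma.$$

Lemma 9.4 therefore applies with $g=\theta\gamma/3$ and $\nu=\kappa$, and it gives (2). The support claim follows because $\|\cdot\|_\infty\le\|\cdot\|_2$ for vectors. □

**Lemma 9.1 (The Union of the Supports Is Well Conditioned).** Under (1), every $\Delta\in\mathbb R^{\mathcal T}$ satisfies $\Delta^\top\Sigma\Delta\ge\frac13\theta\gamma\|\Delta\|_2^2$.

*Proof.* If $\mathcal S=\mathcal S'$, this follows from (A2). Otherwise let $\mathcal I=\mathcal S\cap\mathcal S'$, $\mathcal U=\mathcal S\setminus\mathcal I$ and $\mathcal V=\mathcal S'\setminus\mathcal I$. Blocks indexed by an empty set are omitted.

*Removing the common features.* Let $\Phi$ have one column for each $j\in\mathcal U$, namely $e_j$ minus its $\Sigma$-orthogonal projection on $\mathbb R^{\mathcal I}$. Define $\Psi$ in the same way from $\mathcal V$ and $\Sigma'$. Put

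$$D_1=\Phi^\top\Sigma\Phi,\qquad D_2=\Psi^\top\Sigma'\Psi,\qquad A_1=D_1^{-1}\Phi^\top\Sigma\Psi,\qquad A_2=D_2^{-1}\Psi^\top\Sigma'\Phi .$$

By (A1) and (A2), $I\preceq\Phi^\top\Phi\preceq D_1\preceq\Sigma_{\mathcal U\mathcal U}\preceq\kappa I$, and likewise for $\Psi$ and $D_2$. Thus $\tilde\Phi=\Phi D_1^{-1/2}$ and $\tilde\Psi=\Psi D_2^{-1/2}$ have spectral norm at most one.

For $j\in\mathcal V$, let $a_j=\Sigma_{\mathcal S\mathcal S}^{-1}\Sigma_{\mathcal Sj}\in\mathbb R^{\mathcal S}$. Since $\Phi^\top\Sigma$ annihilates $\mathbb R^{\mathcal I}$, column $j$ of $\Phi^\top\Sigma\Psi$ equals

$$\Phi^\top\Sigma e_j=\Phi^\top\Sigma a_j=D_1(a_j)_{\mathcal U}.$$

So column $j$ of $A_1$ is $(a_j)_{\mathcal U}$. By (A3) and symmetry,

$$\|A_1\|_1\le1-\gamma,\qquad\|A_2\|_1\le1-\gamma.\tag{4}$$

*A nearly symmetric contraction.* With $D=\operatorname{diag}(D_1,D_2)$, let

$$M=D^{1/2}\begin{pmatrix}0&A_1\\A_2&0\end{pmatrix}D^{-1/2}=\begin{pmatrix}0&\tilde\Phi^\top\Sigma\tilde\Psi\\\tilde\Psi^\top\Sigma'\tilde\Phi&0\end{pmatrix}.$$

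Fix a unit vector $q$. Apply Lemma 9.2 with $\rho=1-\gamma$ and $\rho'=\rho+\theta\gamma$, in dimension at most $2k$. It gives an antisymmetric $G$ with $\|G\|_2\le1$, $\|G\|_*\le2\Lambda$ and $q^\top Mq\le\rho'+\langle M,G\rangle$.

The off-diagonal part of $G$ is $(G-\Theta G\Theta)/2$ for $\Theta=\operatorname{diag}(I,-I)$. Its nuclear norm is $2\|G_{12}\|_*$, so $\|G_{12}\|_*\le\Lambda$. Since $G_{21}=-G_{12}^\top$,

$$\langle M,G\rangle=\langle\Sigma-\Sigma',\tilde\Phi G_{12}\tilde\Psi^\top\rangle.$$

Lemma 9.3, applied to the symmetric part of $\tilde\Phi G_{12}\tilde\Psi^\top$, gives

$$q^\top Mq\le\mu:=1-\gamma+\theta\gamma+\kappa\alpha\Big[(1+\theta)\Lambda+\frac9\theta\log\frac e\alpha\Big].\tag{5}$$

*Returning to $\Sigma$.* Let $\delta=5\kappa\alpha\log(e/\alpha)$, which bounds $\|(\Sigma-\Sigma')_{\mathcal T\mathcal T}\|_2$ by Lemma 9.3. Write $\Delta=u+v+z$, with $u=\tilde\Phi a$, $v=\tilde\Psi b$ and $z\in\mathbb R^{\mathcal I}$. Then $u^\top\Sigma z=0$ and $v^\top\Sigma'z=0$. Consequently,

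$$u^\top\Sigma u=\|a\|_2^2,\qquad v^\top\Sigma v\ge(1-\delta)\|b\|_2^2,\qquad z^\top\Sigma z\ge\|z\|_2^2,\qquad|v^\top\Sigma z|\le\delta\|b\|_2\|z\|_2.$$

Inequality (5) in the direction $(a,-b)$ gives

$$2u^\top\Sigma v\ge u^\top(\Sigma+\Sigma')v-\delta\|a\|_2\|b\|_2\ge-\mu\big(\|a\|_2^2+\|b\|_2^2\big)-\delta\|a\|_2\|b\|_2.$$

Adding these bounds,

$$\Delta^\top\Sigma\Delta\ge(1-\mu-3\delta)\big(\|a\|_2^2+\|b\|_2^2+\|z\|_2^2\big).$$

The first factor is at least $\theta\gamma$ by (1). The second is at least $\|\Delta\|_2^2/3$. □

**Lemma 9.2 (Nearly Symmetric $\ell_1$ Contractions).** Let $M_0\in\mathbb R^{N\times N}$ satisfy $\|M_0\|_1\le\rho<\rho'\le1$. Let $I\preceq D\preceq\kappa I$, $M=D^{1/2}M_0D^{-1/2}$ and $\ell=\log\frac{\kappa N}{\rho'-\rho}$. For every unit vector $q$, there is an antisymmetric $G$ with

$$q^\top Mq\le\rho'+\langle M,G\rangle,\qquad\|G\|_2\le1,\qquad\|G\|_*\le\frac2\pi\big(1+\log(1+\ell)\big).$$

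*Proof.* Let $|M_0|$ be the entrywise absolute value, and put $g=\sum_{j\ge0}(|M_0|/\rho')^j\mathbf 1$. Then $1\le g_i\le N/(\rho'-\rho)$ and $|M_0|g\le\rho'g$ entrywise.

Let $W_0=\operatorname{diag}(g)$. Row $i$ of $M_0W_0+W_0M_0^\top$ has absolute sum at most $(\rho'+\rho)g_i$. Hence $2\rho'W_0-M_0W_0-W_0M_0^\top$ is diagonally dominant with nonnegative diagonal, and so is positive semidefinite. The matrix $W=D^{1/2}W_0D^{1/2}$ therefore has condition number at most $e^\ell$, and

$$Q:=2\rho'W-MW-WM^\top\succeq0 .$$

Work in an orthonormal eigenbasis of $W$. After rescaling $W$, its eigenvalues are $\lambda_i=e^{a_i}$ with $|a_i|\le\ell/2$. The matrix with entries

$$\frac{q_iq_j}{\lambda_i+\lambda_j}=\int_0^\infty q_ie^{-\lambda_it}\,q_je^{-\lambda_jt}\,dt$$

is positive semidefinite. Pairing it with $Q$ gives

$$0\le\rho'-\sum_{i,j}M_{ij}q_iq_j\frac{2\lambda_j}{\lambda_i+\lambda_j}=\rho'-q^\top Mq+\langle M,G\rangle,\qquad G_{ij}=q_iq_j\tanh\frac{a_i-a_j}2.$$

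This $G$ is antisymmetric and has Frobenius norm at most one.

For the nuclear norm, we use the Fourier identity $\tanh(x/2)=\int_0^\infty2\sin(xt)/\sinh(\pi t)\,dt$. The matrix with entries $q_iq_j\sin((a_i-a_j)t)$ equals $sc^\top-cs^\top$, where $s_i=q_i\sin(a_it)$ and $c_i=q_i\cos(a_it)$. Its nuclear norm is at most $2\|s\|_2\|c\|_2\le\min\{1,\ell t\}$. Splitting the integral at $1/\ell$,

$$\|G\|_*\le\int_0^\infty\frac{2\min\{1,\ell t\}}{\sinh(\pi t)}\,dt\le\frac2\pi+\frac2\pi\log\coth\frac\pi{2\ell}.$$

The inequality $\coth x\le1+1/x$ completes the proof. □

**Lemma 9.3 (Comparison of Second Moments).** We have $\|(\Sigma-\Sigma')_{\mathcal T\mathcal T}\|_2\le5\kappa\alpha\log(e/\alpha)$. If $B$ is symmetric and supported on $\mathcal T\times\mathcal T$, with $\|B\|_2\le1$ and $\|B\|_*\le\Lambda$, then

$$|\langle\Sigma-\Sigma',B\rangle|\le\kappa\alpha\Big[(1+\theta)\Lambda+\frac9\theta\log\frac e\alpha\Big].$$

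*Proof.* Let $\Pi$ be an orthogonal projection of rank $j$ with range in $\mathbb R^{\mathcal T}$. Under (A1), the inequality of Hsu et al. [2012] states that

$$\Pr\big[\|\Pi x\|_2^2>\kappa(j+2\sqrt{jt}+2t)\big]\le e^{-t}\qquad(t>0).$$

For any $\theta\in(0,1]$, this threshold is at most $\kappa((1+\theta)j+3t/\theta)$.

Suppose $j\le r$. The tail probabilities of $\|\Pi x\|_2^2$ under $P$ and $P'$ differ by at most $\alpha$. They also differ by at most their common upper bound. Integrating the tails gives

$$|\langle\Sigma-\Sigma',\Pi\rangle|\le\kappa\alpha(1+\theta)j+\frac{3\kappa}\theta\int_0^\infty\min\{\alpha,e^{-t}\}\,dt=\kappa\alpha\Big[(1+\theta)j+\frac3\theta\log\frac e\alpha\Big].\tag{6}$$

Taking $j=1$ and $\theta=1$ proves the first claim.

A projection of arbitrary rank $j$ splits into at most $1+j/r$ projections of rank at most $r$. So (6) holds for it with $3/\theta$ replaced by $3(1+j/r)/\theta$.

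Finally, write $B=\int_0^1(\Pi_t^+-\Pi_t^-)\,dt$, where $\Pi_t^\pm$ projects on the eigenspaces of $\pm B$ with eigenvalue above $t$. The two ranks integrate to a total of $\|B\|_*\le\Lambda\le r$. Integrating the bound proves the second claim. □

**Lemma 9.4 (Sign Tests).** Write $(w-w')^\top x=bY$ with $b>0$. Suppose that, under $P$, the variable $Y$ is sub-Gaussian with variance proxy $\nu$ and $\mathbb EY^2\ge g>0$. Let $K^2=2\nu\log(8\nu/g)$. If $6\alpha K^2<g$, then $b\le6\alpha K/g$.

*Proof.* The function $f=\frac12\operatorname{sign}(y-w'^\top x)\operatorname{sign}(Y)$ belongs to $\mathcal F$ and has mean zero under $P'$. Under $P$, its conditional mean given $x$ is

$$\Pr\big[0<N(0,1)<b|Y|\big]\ge\tfrac13\min\{1,b|Y|\}.$$

Thus $\mathbb E\min\{1,b|Y|\}\le3\alpha$.

The sub-Gaussian tail bound gives $\mathbb E(Y^2-K^2)_+\le4\nu e^{-K^2/(2\nu)}=g/2$. Hence $\mathbb E\min\{Y^2,K^2\}\ge g/2$. Pointwise,

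$$\min\{1,b|Y|\}\ge\min\{1,bK\}\,\frac{\min\{Y^2,K^2\}}{K^2}.$$

Therefore $\min\{1,bK\}\le6\alpha K^2/g<1$, which gives the claim. □

### 9.3 PROOF OF COROLLARY 5.2

*Part 1.* Theorem 5.1 gives $\varepsilon^\star\le\varepsilon_0$ for large $k$. For the other direction, fix $\theta$ with $(1+\theta)(1-\tau/2)<1-2\theta$. Then $\Lambda=(1+o(1))\pi^{-1}\log\log k$, which is at most $\log p$ for large $k$.

For large $C'$, the sample size ensures $\eta_n\le\tau\varepsilon_0/2$, so $\alpha\le(2-\tau)\varepsilon_0$. In particular $\alpha\log(e/\alpha)\to0$. The left side of (1) is at most $(1+\theta)(1-\tau/2)\gamma+o(1)$. Thus (1) holds for large $k$, and (2) gives the error bound. Since $\tau$ is arbitrary, $\varepsilon^\star/\varepsilon_0\to1$.

*Part 2.* Put $X=\kappa/\gamma$, $Q=\log\log k+\log X$ and $\theta=1/4$. Then $\Lambda\le CQ$. For $\alpha=c/(XQ)$ with $c\le1$, we have $\log(e/\alpha)\le(2+\log(e/c))Q$. So (1) holds for a small absolute constant $c$, and $\varepsilon^\star\ge c/(2XQ)$.

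Conversely, $\varepsilon^\star\le\varepsilon_0$ by Theorem 5.1, and this suffices when $X<6$. When $X\ge6$, the value $\alpha=4/(X\log X)$ satisfies the hypotheses of Lemma 9.5 below. It gives $\varepsilon^\star\le2/(X\log X)$. The smaller of the two bounds is $O(1/(XQ))$. □

**Lemma 9.5.** If $\alpha\le1/2$ and $\kappa\alpha\log(1/\alpha)\ge2\gamma$, then $\varepsilon^\star\le\alpha/2$.

*Proof.* Choose $a,b>0$ with $(1-\alpha)a^2=1-\gamma/2$ and $\alpha b^2=\gamma/2$. Let $(x_1,x_2)$ equal $\pm(a,a)$ with probability $1-\alpha$ and $\pm(b,-b)$ with probability $\alpha$, with a uniform sign. The variances are one and the covariance is $1-\gamma$. So (A2) and (A3) hold for both $w=te_1$ and $w=te_2$. The two joint laws are within total variation $\alpha$ for every $t$.

It remains to check (A1). Put $\ell=\log(1/\alpha)$, so that $b^2\le\kappa\ell/4$. For every $j\ge1$,

$$(1-\alpha)a^{2j}\le2^{j-1}\le\Big(\frac\kappa4\Big)^j\frac{(2j)!}{j!},\qquad \alpha b^{2j}\le\Big(\frac\kappa4\Big)^je^{-\ell}\ell^j\le\Big(\frac\kappa4\Big)^jj^j\le\Big(\frac\kappa4\Big)^j\frac{(2j)!}{j!}.$$

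Comparing power series,

$$\mathbb Ee^{u_1x_1+u_2x_2}\le e^{\kappa(u_1+u_2)^2/4}+e^{\kappa(u_1-u_2)^2/4}-1\le e^{\kappa(u_1^2+u_2^2)/2}.$$

Lemma 8.1, with $t$ arbitrarily large, completes the proof. □

## 10 PROOF OF THEOREM 5.3

### 10.1 LOWER BOUND

Set $c=\sqrt\gamma$, $a=\varepsilon/10$ and $s=\sqrt{1-\beta}$, so that $\beta=e^{-c/a}$. Define

$$D=cI-aZ_s,\qquad F=D-D^\top,\qquad\Gamma=I-DD^\top+FF^\top .$$

Since $1-s\ge\beta/2$, the real part of $c+a\log(1-sz)$ lies in $[-a\log2,\,c+a\log2]$ for $|z|\le1$. Its imaginary part has modulus at most $\pi a/2$. As $c\le1/\sqrt2$ and $a\le1/40$, Lemma 3.1 gives $\|D\|_2^2\le0.6$ and $\|F\|_2\le\pi a$. Hence $0.4I\preceq\Gamma\preceq1.01I$.

*The models.* Let

$$\Omega=\begin{pmatrix}\Gamma&0\\0&I\end{pmatrix},\qquad J=\begin{pmatrix}0&F\\F^\top&0\end{pmatrix}.$$

Then $\|\Omega^{-1/2}J\Omega^{-1/2}\|_2\le\pi a/\sqrt{0.4}\le\varepsilon/2$. Under model $\pm$, draw

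$$(\xi,\zeta)\sim(1-\varepsilon)N(0,\Omega)+\varepsilon N(0,\Omega\pm J/\varepsilon),$$

and set $x=(x_+,x_-)$, where $x_\pm=\xi\pm D^\top\zeta\in\mathbb R^m$. The coefficient vectors are $w_+=t(v,0)$ and $w_-=t(0,v)$, where now $v=\sum_{j<L}s^jf_j$. This $v$ has positive entries and $\|v\|_\infty=1$. Replacing $\zeta$ by $-\zeta$ exchanges the two models and the two blocks, so we need only check model $+$.

*Tail conditions.* Both components have covariance at most $\frac32\Omega$. The covariance of the mixture is $\Omega+J\succeq\frac78\Omega$, which gives (A4). The map $(\xi,\zeta)\mapsto x$ has squared norm at most $2$. Both components of $x$ therefore have covariance at most $4I$, which gives (A1).

*Incoherence.* Direct expansion gives

$$\mathbb Ex_+x_+^\top=\Gamma+FD+D^\top F^\top+D^\top D=I,\qquad\mathbb Ex_+\zeta^\top=F+D^\top=D.$$

Since $x_-=x_+-2D^\top\zeta$, we obtain $\mathbb Ex_+x_-^\top=I-2D^2$. Using $2c^2\le1$ and $a\le c/10$,

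$$\|I-2D^2\|_1\le1-2c^2+4ac\log2+2a^2\log^22\le1-\gamma.$$

Thus (A2) and (A3) hold.

*An almost null direction.* Recall that $c=a\sum_{j\ge1}s^{2j}/j$. The coefficient of $f_i$ in $Dv$ is therefore

$$as^i\sum_{j\ge L-i}\frac{s^{2j}}j,$$

which lies between $0$ and $cs^{2L-2-i}$. Summing squares gives $\|Dv\|_2\le\beta^{-1/2}s^{L-1}$. Since $s\le e^{-\beta/2}$ and $L-1\ge\log_4(3k/16)$,

$$\|Dv\|_2\le2\beta^{-1/2}k^{-\beta/3}.$$

Choose $t=\frac12\varepsilon\sqrt\beta\,k^{\beta/3}$, so that $t\|Dv\|_2\le\varepsilon$. On the common component, the two label means differ by $2t(Dv)^\top\zeta$, with $\zeta\sim N(0,I)$. Unit-variance Gaussians whose means differ by $u$ are within total variation $|u|/\sqrt{2\pi}$. Hence

$$\mathrm{TV}(P_+,P_-)\le\varepsilon+\frac{2t\|Dv\|_2}\pi<2\varepsilon .$$

As $\|w_+-w_-\|_\infty=t$, Lemma 8.1 gives $R(\varepsilon,\mathcal M_{\rm rel})\ge t/2$. □

### 10.2 UPPER BOUND

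Use Definition 4.1 with $\theta=1/4$ and with $\mathcal M_{\rm rel}$ in place of $\mathcal M$. Take $n$ so large that $\eta_n\le\varepsilon/2$. By Lemma 4.2, it suffices to bound $\Delta=w-w'$ for two models in $\mathcal M_{\rm rel}$ at distance at most $\alpha=3\varepsilon$.

Put $\delta=60\varepsilon\log(1/\varepsilon)$, so that $\delta\le\sqrt\gamma/8$ and $\alpha\le1/160$. We use the notation of the proof of Lemma 9.1. The derivation of (4) did not use (1), so (4) still holds.

Lemma 9.4, with $g=1$ and $\nu=2$, gives

$$\|\Delta\|_\Sigma\le20\alpha.\tag{7}$$

For $u\in\mathbb R^{\mathcal T}$, let $V=\max\{\|u\|_\Sigma^2,\|u\|_{\Sigma'}^2\}$. By (A4), $u^\top x$ has variance proxy $2V$ under both laws. The rank-one calculation in (6) gives $|u^\top(\Sigma-\Sigma')u|\le10V\alpha\log(e/\alpha)\le\delta V/2$. This forces $V\le2\|u\|_\Sigma^2$. By polarization,

$$|u^\top(\Sigma-\Sigma')v|\le\delta\|u\|_\Sigma\|v\|_\Sigma\qquad(u,v\in\mathbb R^{\mathcal T}).\tag{8}$$

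*A factorization.* Give $\mathcal H=\operatorname{range}(\Phi)$ the $\Sigma$ inner product. Operator norms and adjoints below refer to this inner product. If $\mathcal H=\{0\}$, only the last step of the proof is needed.

Let $\Pi_{\mathcal H}$ and $\Pi$ be the $\Sigma$-orthogonal projections on $\mathcal H$ and $\mathbb R^{\mathcal S'}$. The latter is well defined by (A2) and (8). Let $\Pi'$ be the $\Sigma'$-orthogonal projection on $\mathbb R^{\mathcal S'}$. On $\mathcal H$ define

$$X=I-\Pi_{\mathcal H}\Pi',\qquad N=\big(\Pi_{\mathcal H}(I-\Pi)\big)^{1/2}.$$

The operator $N$ is self-adjoint with $0\preceq N\preceq I$, and $\|Nu\|_\Sigma=\|(I-\Pi)u\|_\Sigma$. In the basis given by $\Phi$, the matrix of $X$ is $I-A_1A_2$.

For $v=\Pi'(I-\Pi)u$, the two orthogonality relations and (8) give

$$(1-\delta)\|v\|_\Sigma^2\le v^\top\Sigma'v=v^\top(\Sigma'-\Sigma)(I-\Pi)u\le\delta\|v\|_\Sigma\|Nu\|_\Sigma.$$

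Hence $\Pi_{\mathcal H}\Pi'(I-\Pi)=EN$ on $\mathcal H$, for some $E$ with $\|E\|\le2\delta$. Since $\Pi'\Pi=\Pi$, we obtain $X=N^2-EN$.

*A resolvent bound.* Consider the complex rectangle $|\operatorname{Re}z|\le\sqrt\gamma/2$, $|\operatorname{Im}z|\le4\delta$. There $|z|^2\le\gamma/2$. By (4) and a Neumann series, $X-z^2$ is invertible, and the matrix of its inverse has $\ell_1$ norm at most $2/\gamma$. Since $I\preceq D_1\preceq\kappa I$,

$$\|(X-z^2)^{-1}\|\le\frac{2\sqrt{\kappa k}}\gamma\le\delta^{-2}\sqrt{\kappa k}.$$

On the horizontal sides, self-adjointness of $N$ gives $\|(N^2-z^2)^{-1}\|\le(4\delta)^{-2}$ and $\|N(N^2-z^2)^{-1}\|\le(4\delta)^{-1}$. The identity

$$X-z^2=\big(I-EN(N^2-z^2)^{-1}\big)(N^2-z^2)$$

then shows that $\|(X-z^2)^{-1}\|\le\delta^{-2}$ on those sides.

The function $\log(\delta^2\|(X-z^2)^{-1}\|)$ is subharmonic. Because $\cos1>1/2$, it is bounded on the whole boundary by the harmonic function

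$$\log(\kappa k)\,\frac{\operatorname{Re}\cosh(z/(4\delta))}{\cosh(\sqrt\gamma/(8\delta))}.$$

The maximum principle at $z=0$ gives $\|X^{-1}\|\le\delta^{-2}(\kappa k)^\omega$.

*Conclusion.* Write $\Delta=u+v$ with $u\in\mathcal H$ and $v\in\mathbb R^{\mathcal S'}$. Then $\|Nu\|_\Sigma\le\|\Delta\|_\Sigma$. Since $u=X^{-1}(N-E)Nu$,

$$\|u\|_2\le\|u\|_\Sigma\le2\delta^{-2}(\kappa k)^\omega\|\Delta\|_\Sigma.$$

Also, by (A2) and (8),

$$\|v\|_2\le\|v\|_{\Sigma'}\le2\big(\|\Delta\|_\Sigma+\|u\|_\Sigma\big).$$

With (7), these give $\|\Delta\|_2\le C\varepsilon\delta^{-2}(\kappa k)^\omega\le C\varepsilon^{-1}(\kappa k)^\omega$. □

## 11 PROOF OF PROPOSITION 5.4

Let $\mathcal S=\{1,\dots,k\}$, $w=b\mathbf 1_{\mathcal S}$, $x_{\mathcal S}\sim N(0,I)$ and $\alpha=2/\sqrt k$. Independently, let $\chi=1$ with probability $1-\alpha$, and $\chi=-(1-\alpha)/\alpha$ otherwise. Set

$$x_{k+1}=\frac{2\chi}k\sum_{j=1}^kx_j .$$

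Since $\mathbb E\chi=0$, we have $\Sigma_{\mathcal S^c\mathcal S}=0$. Given $\chi$, the vector $x$ is centered Gaussian, and its covariance has norm $1+4\chi^2/k\le2$. The model therefore belongs to $\mathcal M$.

The adversary resets $\chi$ to $1$ in every sample and leaves the labels unchanged. By Hoeffding's inequality, this is within its budget with the stated probability. Every observed feature vector then satisfies $x_{k+1}=\frac2k\sum_{j\le k}x_j$, and so does the left side of (3).

If $\hat w_j>0$ for every $j\le k$, the first $k$ coordinates of that left side equal $\lambda$. Coordinate $k+1$ then equals $2\lambda$, contradicting (3). Hence $\hat w_j\le0$ for some $j\in\mathcal S$, and $\|\hat w-w\|_\infty\ge b$. □
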